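# Expressive Power of Multi-photon Quantum Neural Networks with Finitely Many Shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-photon quantum neural network (MPQNN) with $n$ photons and $L$ layers has Fourier frequencies up to $nL$, whatever its input state. This count assumes exact expectation values. In this work, we determine the expressivity that remains when the output is an average over $T$ shots. For every Fock input, every loss probability up to $1/2$, and every $T$ above a fixed polynomial, the optimal error on $K$-times differentiable functions is $\Theta((L\nu)^{-K})$, where $\nu$ is an explicit effective photon number. Without loss, $\nu$ is of order $\min\{n,\log T\}$ for one photon per mode, $\min\{n,\sqrt{n\log T}\}$ for all photons in one mode, and $n$ for photons divided equally between two modes. The first two inputs therefore need exponentially many shots to reach the rate $(nL)^{-K}$, while the third needs polynomially many. Distinguishable photons cannot exceed $\sqrt{n\log T}$, so multi-photon interference gives an unconditional, nearly quadratic advantage. We also determine the best rate over all $n$-photon inputs under loss, in any fixed number of variables.

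## I. Introduction

Data re-uploading turns a quantum circuit into a trigonometric polynomial of its input [1,2]. Gan, Leykam and Angelakis observed that in linear optics the degree of this polynomial grows with the photon number [3]. They noted that large observable weights make the output costly to sample, and they left a quantitative treatment of loss open. Xiao, Shi, Wang, Lao and Wu turned the degree count into approximation rates [4]. For the input $|n,0,\dots,0\rangle$ in $m$ modes, they obtained the error $O((\min\{n,m-2\}L)^{-K})$ with a fixed observable, and a stronger bound with a trainable one. An improvement of $m-2$ to $m-1$ is reported in [5].

These rates do not identify a quantum multi-photon effect. The input $|n,0,\dots,0\rangle$ has the same counting statistics as $n$ photons sent one after another, and the weights are unrestricted. Other work finds multi-photon advantages in learning capacity and feature rank [6,7], studies sampling noise [8,9], or bounds the Fourier amplitudes of qubit models [10,11]. To our knowledge, none of it gives finite-shot approximation rates for MPQNNs.

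The closest precedents are in metrology. Twin-Fock states reach the Heisenberg limit [12]. Linear networks reach it only when the photons are concentrated in few modes [13], and loss restores shot-noise scaling [14]. Those results concern local sensitivity, and their error bounds decay as $T^{-1/2}$. The approximation error studied here decays only logarithmically in $T$. It is governed by large deviations of the photon number, and attaining it requires reproducing a function on its whole period.

In this paper we find that error up to constant factors. Section II defines the model. Section III determines which frequencies are available at a given size of the weights. Section IV gives the sharp rate for every Fock input. Section V compares interfering and distinguishable photons and finds an optimal input under loss. All proofs are in the appendices.

## II. Model of MPQNNs with Finitely Many Shots

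We use the network of [4],
$$U(x)=U_LU_{PS}(x)\cdots U_1U_{PS}(x)U_0,\qquad U_{PS}(x)=\mathrm{diag}(e^{ix},1,\dots,1),$$
where the $U_l$ are arbitrary $m\times m$ unitaries. The input is any Fock state $|\mathbf s\rangle$ with $n\ge1$ photons in $q$ occupied modes. We order the modes so that $s_1\ge s_2\ge\cdots$, and set $s_j=0$ for $j>q$.

Each photon is lost independently with total probability $\gamma\in[0,1)$, and we write $\eta=1-\gamma$. The surviving photons are counted. An observable $O$ assigns a real weight to each pattern of counts, and $\|O\|$ is the largest absolute weight. One shot returns a random weight $Y_x$. The output function $h(x)=\mathbb E\,Y_x$ lies in $\mathcal P_{nL}$, where $\mathcal P_N$ denotes the real trigonometric polynomials of degree at most $N$.

The network reports the average of $T$ independent shots. Its root-mean-square error for a target $f$ is
$$\mathrm{err}_T(f)=\sup_x\Big[(h(x)-f(x))^2+\frac{\operatorname{Var}Y_x}{T}\Big]^{1/2}.$$
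For $K\ge1$, let $W^K$ be the class of $2\pi$-periodic $C^K$ functions whose derivatives of orders $0,\dots,K$ are bounded by $1$. We study
$$\mathcal E_K(\mathbf s,L,T,\gamma)=\sup_{f\in W^K}\ \inf_{m,\,U_0,\dots,U_L,\,O}\ \mathrm{err}_T(f).$$
The infimum places no restriction on the mode number or on the weights.

For comparison we also consider *distinguishable photons*. Their state is a product $\psi_1\otimes\cdots\otimes\psi_n\in(\mathbb C^m)^{\otimes n}$, or a mixture of such products.

## III. Accessible Spectrum of MPQNNs

For an integer $t\ge1$, define
$$R_t=t+s_2+\cdots+s_{t+1},\qquad Q_t=s_1+R_t,\qquad B_t=\min\{R_t,\,t/\gamma\},$$
with $t/0=\infty$. The *effective photon number* is
$$\nu_t=\min\big\{n,\ \sqrt{Q_tB_t}\big\}.\tag{1}$$
Since the $s_j$ are nonincreasing,
$$1\le\nu_t\le3ts_1,\qquad (r/t)\,\nu_t\le\nu_r\le\nu_t\quad(1\le r\le t).\tag{2}$$

The parameter $t$ plays the role of the logarithm of the weights. Our first theorem shows that frequencies beyond a constant multiple of $L\nu_t$ are exponentially suppressed.

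**Theorem 1.** *Let $t\ge1$. Suppose that the input is one of the following:*

- *(a) the Fock state $|\mathbf s\rangle$, with $\nu=\nu_t$;*
- *(b) $n$ distinguishable photons, with $\nu=\min\{n,\sqrt{nt}\}$;*
- *(c) an arbitrary $n$-photon state, with $\nu=\min\{n,\sqrt{nt/\gamma}\}$.*

*Then, for every network and observable, the Fourier coefficients of the output satisfy*
$$|\hat h(\omega)|\le4e^{-3t}\|O\|\qquad\text{for }|\omega|\ge128L\nu.$$

The proof is in Appendix A. It continues $h$ to complex $x$, where the entire network is controlled by the fluctuations of the photon number in a single mode.

The second theorem is a converse. All frequencies up to a constant multiple of $L\nu_t$ are available simultaneously, with arbitrary coefficients.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L\ge3$, $\gamma\le1/2$ and $t\ge1$. There is an integer $N\ge10^{-4}L\nu_t$ such that every $p\in\mathcal P_N$ with $\|p\|_\infty\le1$ is exactly the output of an MPQNN with input $|\mathbf s\rangle$ and*
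$$\|O\|\le(Ls_1)^Ce^{Ct}.$$
*If $m\ge q+3L$, the network can be chosen independently of $p$. If $m\ge q+\nu_t+3$, the observable can instead be chosen independently of $p$.*

The proof is in Appendix B. The network merges the most populated input modes into two modes and interferes them. This produces Legendre polynomials of high degree. One further photon, split off by a weak beam splitter, supplies the coefficients that multiply them. Heralding and loss correction are carried out by the weights, so their cost is included in $\|O\|$.

## IV. Expressivity of MPQNNs with Fock Input

The two theorems combine to give our main result.

**Theorem 3.** *For each $K\ge1$ there are constants $A_K,c_K,C_K>0$ with the following property. For every Fock input $|\mathbf s\rangle$, every $L\ge3$, every $\gamma\le1/2$ and every $T\ge(Ls_1)^{A_K}$,*
$$\frac{c_K}{(L\nu_t)^K}\le\mathcal E_K(\mathbf s,L,T,\gamma)\le\frac{C_K}{(L\nu_t)^K},\qquad t=\lceil\ln T\rceil.$$
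*The upper bound is attained with a fixed network if $m\ge q+3L$, and with a fixed observable if $m\ge q+\nu_t+3$.*

The proof is in Appendix C. The following table evaluates (1) up to absolute constants.

| Input | $\nu_t$ without loss | $\nu_t$ with loss |
|---|---|---|
| $(1,\dots,1)$ | $\min\{n,\log T\}$ | unchanged |
| $(n,0,\dots,0)$ | $\min\{n,\sqrt{n\log T}\}$ | unchanged |
| $(n/2,n/2,0,\dots,0)$ | $n$ | $\min\{n,\sqrt{n\log T/\gamma}\}$ |

For the boson-sampling input $(1,\dots,1)$, there is a photon threshold of order $\log T$. Further photons improve the error by at most a constant factor, even with a trainable observable and unlimited modes. This threshold has a different origin from the one discussed in [4], which comes from counting parameters.

For the input of [4], polynomially many shots give the rate $(L\sqrt n)^{-K}$ up to logarithms. The rate $(nL)^{-K}$ requires $\log T=\Omega(n)$.

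In general, the rate $(nL)^{-K}$ is attained exactly when
$$\log T+s_2+\cdots+s_{t+1}=\Omega(n)\qquad\text{and}\qquad\gamma n=O(\log T).$$
With subexponentially many shots, a constant fraction of the photons must therefore occupy $O(\log T)$ modes other than the most populated one.

## V. Expressivity of MPQNNs with and without Interference

We now optimize over the input as well, and allow targets in $d$ variables. Each layer contains $d$ phase shifters, one for each coordinate. The class $W^K$ consists of the periodic $C^K$ functions whose partial derivatives up to order $K$ are bounded by $1$.

Define $\mathcal E_K^{\rm all}$ as in Section II, with the infimum also running over all $n$-photon input states. Define $\mathcal E_K^{\rm dist}$ in the same way using distinguishable photons.

**Theorem 4.** *Let $n\ge2d$, $L\ge3$, $\gamma\le1/2$ and $T\ge(nL)^{A_{K,d}}$, where $A_{K,d}$ is a sufficiently large constant. Up to factors depending only on $K$ and $d$,*
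$$\mathcal E_K^{\rm all}\asymp\Big(L\min\big\{n,\sqrt{n\log T/\gamma}\big\}\Big)^{-K},\qquad \mathcal E_K^{\rm dist}\asymp\Big(L\min\big\{n,\sqrt{n\log T}\big\}\Big)^{-K}.$$
*The first rate is attained by a Fock input with $\lfloor n/(2d)\rfloor$ photons in each of $2d$ modes.*

The proof is in Appendix D. Suppose that $L$ and $T$ are polynomial in $n$ and that there is no loss. To match $n$ interfering photons, a network then needs $\Omega(n^2/\log n)$ distinguishable photons per shot.

No entangled input improves on the Fock input by more than a constant factor. Under loss, the gain in bandwidth over distinguishable photons is at most of order $\gamma^{-1/2}$, and this gain is attained once $\gamma n\ge\log T$.

## VI. Conclusion

We determined the finite-shot approximation rate of MPQNNs for all Fock inputs. The photon number in the ideal rate is replaced by the effective photon number (1). The formula shows when more photons help, how many shots they require, and how much of the gain is due to interference.

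The constructions assume $L\ge3$ and $\gamma\le1/2$, whereas Theorem 1 needs neither assumption. The results concern passive networks whose output is a sample mean. Feed-forward and joint nonlinear processing of several shots define different models. We have not optimized the constants or the polynomial shot threshold, and we have not addressed training. The rate for an arbitrary Fock input in several variables remains open.

## Appendix A: Proof of Theorem 1

We write $(a)_i=a(a-1)\cdots(a-i+1)$ and use multi-index notation. For a unit vector $v\in\mathbb C^m$, let $N_v$ be the number of photons in mode $v$, and let $M_v(\lambda)=\langle e^{\lambda N_v}\rangle$ in the input state. For a Fock input, expanding the annihilation operator of $v$ gives
$$\langle(N_v)_k\rangle=\big\|\hat a_v^k|\mathbf s\rangle\big\|^2=\sum_{|\alpha|=k}\Big(\frac{k!}{\alpha!}\Big)^2p^\alpha(\mathbf s)_\alpha,\qquad p_j=|v_j|^2.\tag{A1}$$

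**Lemma 5.** *For a Fock input and any unit vector $v$:*

*(i) If $Q\ge t+s_1+\cdots+s_t$ and $0\le\mu\le t/(8Q)$, then $M_v(\mu)\le4e^{t/2}$.*

*(ii) If $|\lambda|\le t/(16\sqrt{Q_tR_t})$, then $M_v(\lambda)M_v(-\lambda)\le16e^{2t}$.*

*Proof.* (i) Put $w=e^\mu-1\le t/(4Q)$. We have $M_v(\mu)=\sum_kw^k\langle(N_v)_k\rangle/k!$. Using (A1) and $k!=\int_0^\infty u^ke^{-u}du$,
$$M_v(\mu)\le\int_0^\infty e^{-u}\prod_j\sum_{i\ge0}\frac{(uwp_js_j)^i}{i!^2}\,du.$$
For $z\ge0$, the series $\sum_iz^i/i!^2$ is at most both $e^{2\sqrt z}$ and $e^z$.

Use the first bound for $j\le t$. By Cauchy–Schwarz, these factors contribute at most $e^{2\sqrt{uwQ}}\le e^{\sqrt{ut}}\le e^{u/2+t/2}$. Use the second bound for $j>t$, where $s_j\le Q/t$. These factors contribute at most $e^{u/4}$. Integration proves (i).

(ii) Put $a=s_1$. Up to a phase, $v=\sqrt p\,e_1+\sqrt{1-p}\,c$, where $c\perp e_1$ is a unit vector. The total photon number outside mode $1$ is fixed. Hence the reduced state of the modes $e_1,c$ is a mixture of states $|a,b\rangle$, with $b$ distributed as $N_c$.

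On these two modes let $A=I+(e^\lambda-1)vv^\dagger$. Then
$$\langle a,b|e^{\lambda N_v}|a,b\rangle=A_{11}^aA_{22}^b\sum_k\binom ak\binom bk\Big(\frac{|A_{12}|^2}{A_{11}A_{22}}\Big)^k.$$
The ratio in parentheses is largest at $p=1/2$, where it equals $\tanh^2(\lambda/2)\le\lambda^2/4$. Thus the sum is at most $e^{|\lambda|\sqrt{ab}}$. Also $A_{22}\le e^{|\lambda|}$, and Hoeffding's lemma gives $A_{11}\le e^{\lambda p+\lambda^2/8}$.

Set $\mu=t/(8R_t)$, so that $|\lambda|\le\mu/2$. Since $|\lambda|\sqrt{ab}\le\mu b/2+a\lambda^2/(2\mu)$,
$$M_v(\lambda)\le\exp\Big(\lambda pa+\frac{a\lambda^2}8+\frac{a\lambda^2}{2\mu}\Big)M_c(\mu)\le4e^{\lambda pa+t}.$$
In the last step, the two quadratic terms total at most $t/2048+t/64$, and (i) is applied to $(s_2,s_3,\dots)$ with $Q=R_t$. Multiplying the bounds for $\lambda$ and $-\lambda$ proves (ii). ∎

The next lemma uses the freedom to act on the lost photons. It is a complex-parameter version of the optimization over purifications in [14].

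**Lemma 6.** *For any pure $n$-photon input, let $z=x-iy$ with $y>0$, and put $\lambda=2Ly$. Then*
$$|h(z)|^2\le\|O\|^2\sup_vM_v(\lambda)M_v(-\lambda).\tag{A2}$$
*If $\lambda\le\gamma/4$, then also*
$$|h(z)|^2\le\|O\|^2\sup_vM_v(8\lambda^2/\gamma).\tag{A3}$$

*Proof.* Regard the input as $\psi\in(\mathbb C^m)^{\otimes n}$. Add $m$ modes for lost photons and put
$$V(z)=\begin{pmatrix}\sqrt\eta\,U(z)\\ \sqrt\gamma\,I\end{pmatrix}.$$
The analytic continuation of the output is $h(z)=\langle V(\bar z)^{\otimes n}\psi,\,O\,V(z)^{\otimes n}\psi\rangle$.

Every factor of $U(z)$ has all singular values at least $1$, and $|\det U(z)|=e^{Ly}$. Therefore $U(z)^\dagger U(z)=e^H$ with $H\ge0$ and $\operatorname{tr}H=\lambda$. Since $U(\bar z)^\dagger=U(z)^{-1}$, we also have $U(\bar z)^\dagger U(\bar z)=e^{-H}$.

For any positive definite $D$, the observable commutes with $(I\oplus D^{1/2})^{\otimes n}$, because it does not resolve the lost modes. Apply this operator to the right vector and its inverse to the left vector. Cauchy–Schwarz gives
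$$|h(z)|^2\le\|O\|^2\big\langle(\eta e^H+\gamma D)^{\otimes n}\big\rangle\big\langle(\eta e^{-H}+\gamma D^{-1})^{\otimes n}\big\rangle.\tag{A4}$$

Write $H=\sum_i\lambda_iv_iv_i^\dagger$ with orthonormal $v_i$. The operators $N_{v_i}$ commute, so Hölder's inequality gives
$$\big\langle(e^{\pm H})^{\otimes n}\big\rangle=\big\langle e^{\pm\sum_i\lambda_iN_{v_i}}\big\rangle\le\prod_iM_{v_i}(\pm\lambda)^{\lambda_i/\lambda}.\tag{A5}$$
Taking $D=e^H$ proves (A2).

For (A3), take $D=(I-\eta e^H)/\gamma$, so that the first expectation in (A4) equals $1$. Put $\epsilon_i=e^{\lambda_i}-1\le2\lambda_i$. The eigenvalues of $D$ are $d_i=1-\eta\epsilon_i/\gamma\ge1/2$, and
$$\frac\eta{1+\epsilon_i}+\frac\gamma{d_i}=1+\frac{\eta\epsilon_i^2}{\gamma(1+\epsilon_i)d_i}\in\Big[1,\ 1+\frac{8\lambda_i^2}\gamma\Big].$$
Thus $\eta e^{-H}+\gamma D^{-1}=e^{H'}$ with $H'\ge0$ and $\operatorname{tr}H'\le8\lambda^2/\gamma$. Apply (A5) to $H'$ and use that $M_v$ is nondecreasing. ∎

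*Proof of Theorem 1.* By linearity we may assume that the input is pure. If $\nu=n$, the coefficients in question vanish because $h\in\mathcal P_{nL}$. Otherwise put $\lambda=t/(16\nu)$ and $y=\lambda/(2L)$. We claim that $|h(x-iy)|\le4e^t\|O\|$.

In case (a) with $B_t=R_t$, this follows from (A2) and Lemma 5(ii). If instead $B_t=t/\gamma<R_t$, then $\lambda\le\gamma/16$ and $8\lambda^2/\gamma=t/(32Q_t)$. We use (A3) and Lemma 5(i).

In case (b), $N_v$ is a sum of $n$ independent Bernoulli variables. Hoeffding's lemma gives $M_v(\lambda)M_v(-\lambda)\le e^{n\lambda^2/4}\le e^t$, and we use (A2).

In case (c), $\nu<n$ implies $\lambda\le\gamma/16$. Since $N_v\le n$, the supremum in (A3) is at most $e^{t/32}$.

Shifting the contour in the Fourier integral now gives $|\hat h(\omega)|\le4e^{t-\omega y}\|O\|$ for $\omega>0$. If $\omega\ge128L\nu$, then $\omega y\ge4t$. Negative frequencies follow by conjugation. ∎

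## Appendix B: Proof of Theorem 2

Throughout this appendix, a quantity is *moderate* if it is at most $(Ls_1)^Ce^{Ct}$ for an absolute constant $C$. We use the following fact about single photons.

**Proposition 7** ([4], Appendix A). *Let $y_1,\dots,y_J\in\mathcal P_{L'}$ be nonnegative with sum $1$. There is a network with $J$ modes and $L'$ layers in which a photon entering the first mode leaves mode $j$ with probability $y_j(x)$.*

Heralded merging of Fock states is a known technique [15]. We need only a constant fraction of the photons to merge. The probability of this can be bounded in terms of the number of modes alone.

**Lemma 8.** *Let $J$ modes contain $s_1,\dots,s_J\ge1$ photons, with total $\sigma$, and let $v_j=\sqrt{s_j/\sigma}$. Then $\Pr[N_v\ge\sigma/60]\ge60^{-J}$.*

*Proof.* Use (A1) with $k=J$. There are at most $4^J$ multi-indices, and $p^\alpha(\mathbf s)_\alpha\ge\sigma^{-J}(\mathbf s)_\alpha^2$. Cauchy–Schwarz and Vandermonde's identity give
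$$\langle N_v^J\rangle\ge(4\sigma)^{-J}\Big(\sum_{|\alpha|=J}\frac{J!}{\alpha!}(\mathbf s)_\alpha\Big)^2=\frac{(\sigma)_J^2}{(4\sigma)^J}\ge\Big(\frac\sigma{30}\Big)^J,$$
where we used $(\sigma)_J\ge(\sigma/e)^J$. Since $N_v\le\sigma$, the probability is at least $30^{-J}-60^{-J}\ge60^{-J}$. ∎

The two merged modes will be read out with the polynomials
$$G_k(a,b)=\sum_{i=0}^k(-1)^i\binom ki^2(a)_{k-i}(b)_i.$$
On the line $a+b=M$, these are the discrete Chebyshev polynomials, that is, the Hahn polynomials with both parameters zero [16]. Put $Z_k(M)=\sqrt{(M+k+1)_{2k+1}}$. Their norm is given by
$$\sum_{b=0}^MG_k(M-b,b)^2=\frac{Z_k(M)^2}{2k+1}.\tag{B1}$$
For $k\le M$, put $\chi_k=\sqrt{2k+1}\,G_k(a,b)/Z_k(M)$. Then $\chi_0^2=1/(M+1)$, and for $1\le k<M$ the three-term recurrence is
$$(a-b)\chi_k=\alpha_{k+1}\chi_{k+1}+\alpha_k\chi_{k-1},\qquad\alpha_k^2=\frac{(M+1)^2-k^2}{4-k^{-2}}.\tag{B2}$$
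We write $P_k$ for the Legendre polynomials.

**Lemma 9.** *Let $a,b\ge0$ be integers and $M=a+b$.*

*(i) Send $|a,b\rangle$ through a two-mode unitary of transmissivity $\cos^2(\theta/2)$. The output counts satisfy $\mathbb E\,G_k(a',b')=G_k(a,b)P_k(\cos\theta)$.*

*(ii) If $k\le M/2$ and $k^2\le Mt$, then $G_k(M,0)/Z_k(M)\ge e^{-2t}/\sqrt{M+1}$.*

*(iii) If $1\le k\le2\sqrt{ab}$, then $|G_j(a,b)|/Z_j(M)\ge1/(4(M+1)^2)$ for at least one $j\in\{k-1,k\}$.*

*Proof.* (i) The normally ordered symbol of $G_k(\hat n_1,\hat n_2)$ is
$$\sum_i(-1)^i\binom ki^2|z_1|^{2(k-i)}|z_2|^{2i}=(|z_1|^2+|z_2|^2)^kP_k(\mathbf e\cdot\mathbf u).$$
Here $\mathbf u$ is the Bloch vector of $(z_1,z_2)$ and $\mathbf e$ is the north pole. The unitary replaces $\mathbf e$ by a unit vector $\mathbf e'$ with $\mathbf e\cdot\mathbf e'=\cos\theta$.

An expectation in a Fock state is unchanged if the symbol is averaged over the phases of $z_1,z_2$. By the addition theorem, this average turns $P_k(\mathbf e'\cdot\mathbf u)$ into $P_k(\cos\theta)P_k(\mathbf e\cdot\mathbf u)$.

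(ii) We have
$$\frac{G_k(M,0)^2}{Z_k(M)^2}=\frac1{M+1}\prod_{i=0}^{k-1}\frac{M-i}{M+k+1-i}\ge\frac{e^{-k(k+1)/(M-k)}}{M+1}\ge\frac{e^{-4t}}{M+1}.$$

(iii) We use a Turán-type quadratic form, as in [17]. Put $\mu=a-b$ and $\delta_j=\alpha_j^2-\mu^2/4$. The numbers $\delta_j$ decrease with $j$. For $j\le k$,
$$\delta_j\ge(4ab+2M+1-j^2)/4\ge1/4.$$
Define
$$E_j=\alpha_j^2(\chi_j^2+\chi_{j-1}^2)-\mu\alpha_j\chi_j\chi_{j-1}=\Big(\alpha_j\chi_j-\frac\mu2\chi_{j-1}\Big)^2+\delta_j\chi_{j-1}^2.$$
By (B2), for $j<k$,
$$E_j=E_{j+1}+(\delta_j-\delta_{j+1})\chi_j^2\le\frac{\delta_j}{\delta_{j+1}}E_{j+1}.$$
Hence $E_k/\delta_k\ge E_1/\delta_1\ge\chi_0^2$, so $E_k\ge1/(4(M+1))$.

On the other hand, $|\mu|\le2\alpha_k$ and $\alpha_k^2\le(M+1)^2/3$. Therefore $E_k\le\frac23(M+1)^2(\chi_k^2+\chi_{k-1}^2)$. One of these two squares is at least $3/(16(M+1)^3)$. Dividing by $2j+1\le2(M+1)$ proves the claim. ∎

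Loss prevents us from knowing exactly how many photons were merged. The next lemma shows that a slowly varying phase is enough to prevent cancellation between the possible values.

**Lemma 10.** *Let $a_0\ge1$ and $b_0\ge0$ be integers, $M=a_0+b_0$, and $1\le k\le M/4$. Put*
$$\rho=\sqrt{\frac{M+1-k}{M+k+2}},\qquad g(a)=\frac{G_k(a,b_0)}{Z_k(M)}.$$
*For any finitely supported $\tau:\mathbb Z_{\ge0}\to[0,\infty)$, there is a real $\phi$ with $|\phi|\le40k/a_0$ such that*
$$W(\phi)=\sum_a\tau(a)g(a)\rho^{a-a_0}e^{-i\phi a}$$
*satisfies $|W(\phi)|\ge c\,\tau(a_0)g(a_0)^2/a_0$, where $c>0$ is absolute.*

*Proof.* For $j\ge k$, the ratio of consecutive terms of $Z_k(j)^2\rho^{2j}$ is $\rho^2(j+k+2)/(j+1-k)$. It decreases with $j$ and equals $1$ at $j=M$. Thus
$$Z_k(j)\rho^{j-M}\le Z_k(M)\qquad(j\ge0).\tag{B3}$$
With (B1), this gives $|g(a)|\le\rho^{a_0-a}$ for integers $a\ge0$.

Let $\operatorname{sinc}\zeta=\sin\zeta/\zeta$ and $\beta=5/a_0$. Choose $\zeta_0\in[0,1]$ with
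$$(4k+4)\,\beta\,(\ln\operatorname{sinc})'(\zeta_0)=\ln\rho.$$
This is possible because $0<-\ln\rho\le(2k+1)/M$, while the derivative runs from $0$ to $\cot1-1<-1/3$. Put
$$\zeta=\zeta_0+\beta(a-a_0),\qquad w(a)=\Big(\frac{\operatorname{sinc}\zeta}{\operatorname{sinc}\zeta_0}\Big)^{4k+4},\qquad F(a)=g(a)w(a).$$

If $|\zeta|<\pi$, then $a>0$. Concavity of $\ln\operatorname{sinc}$ gives $w(a)\le\rho^{a-a_0}$, so $|F(a)|\le1$ at these integers.

If $|\zeta|\ge\pi$, use $|G_k(a,b_0)|\le4^k(|a|+b_0+k)^k$ and $Z_k(M)\ge(3M/4)^k$. They give $|g(a)|\le(4|\zeta|)^k$. Since $w(a)\le(1.2/|\zeta|)^{4k+4}$, we obtain $|F(a)|\le(1.2/|\zeta|)^4$. Consequently $\sum_{a\in\mathbb Z}|F(a)|=O(a_0)$.

The function $F$ is integrable and entire of exponential type $\phi_0=(4k+4)\beta\le40k/a_0$. By the Paley–Wiener theorem and Poisson summation, $\tilde F(\phi)=\sum_{a\in\mathbb Z}F(a)e^{i\phi a}$ vanishes for $\phi_0<|\phi|\le\pi$. Finally,
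$$\frac1{2\pi}\int_{-\pi}^\pi\tilde F(\phi)W(\phi)\,d\phi=\sum_a\tau(a)g(a)^2\rho^{a-a_0}w(a)\ge\tau(a_0)g(a_0)^2.$$
Since $|\tilde F|=O(a_0)$, the lemma follows. ∎

Lemma 9(iii) provides only one of every two consecutive degrees. This is sufficient.

**Lemma 11.** *Let $\mathcal G\subseteq\{0,\dots,D\}$ contain $0$ and at least one of every two consecutive integers in that range. Let $\ell\ge1$ and $N=(D+1)\ell$. Every $p\in\mathcal P_N$ with $\|p\|_\infty\le1$ can be written as*
$$p(x)=\sum_{k\in\mathcal G}P_k(\cos\ell x)\,p_k(x),\qquad p_k\in\mathcal P_{2\ell},$$
*where the absolute values of all Fourier coefficients of all $p_k$ sum to $O(N^5)$.*

*Proof.* Write a frequency $0\le\omega\le N$ as $j\ell+r$ with $0\le j\le D$ and $0\le r\le\ell$. Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$. Then
$$e^{i\omega x}=\mathsf U_j(\cos\ell x)e^{irx}-\mathsf U_{j-1}(\cos\ell x)e^{i(r-\ell)x}.$$
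Since $|\mathsf U_j|\le j+1$ on $[-1,1]$, its coefficient on $P_k$ is at most $(2k+1)(j+1)$ in absolute value.

If $k\notin\mathcal G$, then $k-1\in\mathcal G$. Substitute
$$kP_k(z)=(2k-1)zP_{k-1}(z)-(k-1)P_{k-2}(z),$$
and repeat with $k-2$ if necessary. This expresses $P_k$ through indices in $\mathcal G$, with affine multipliers whose coefficients have absolute sum at most $k+1$.

Each exponential therefore has a representation with multipliers of degree at most $2\ell$ and coefficient sum $O(N^4)$. Conjugate for negative frequencies, sum the Fourier series of $p$, and take real parts. ∎

*Proof of Theorem 2.* Write $B=B_t$, $S=s_1+\cdots+s_{t+1}$ and $Y=\sqrt{S\min\{S,B\}}$. The number $S$ is moderate, and $Y\le\nu_t$.

We also have $\nu_t\le2Y$. If $S\le t$, then $s_{t+1}=0$ and $Y=S=n$. If $S>t$, the inequality follows from $B\le Q_t\le2S$. Set
$$D=\lfloor Y/1000\rfloor,\qquad\ell=\lfloor L/3\rfloor,\qquad N=(D+1)\ell.$$
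Then $10^{-4}L\nu_t\le N\le SL$, and
$$\gamma D^2/S\le\gamma B\le t.\tag{B4}$$

*Step 1: two groups of modes.* Consider the occupied modes of index at most $t+1$. Let $I_1$ consist of those with odd index. Their total photon number satisfies $\sigma_1\ge S/2$.

Among those with even index, take the shortest initial segment whose total $\sigma$ reaches $t/\gamma$. Take all of them if no segment does. The even modes contain at least $(R_t-t)/2$ photons, so $\sigma+t\ge B/2$.

If $\sigma>t$, let $I_2$ be this segment. Otherwise let $I_2$ be empty. Write $\sigma_2$ for its total. Then:

- If $I_2$ is empty, $B\le4t$.
- If $I_2$ is nonempty, $B\le4\sigma_2$.
- If $|I_2|\ge2$, then $\gamma\sigma_2\le2t$, because the occupations are nonincreasing.

*Step 2: the network.* Within each $I_i$, rotate the vector of Lemma 8 into a single merged mode. Call the other modes of that group $X_i$. If $I_2$ is empty, use a vacuum mode as the second merged mode.

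From the first merged mode, divert each photon with probability $1/(S+1)$ into a *selector*. This is a network from Proposition 7 with $2\ell$ layers and probabilities $y_j(x)$, to be chosen later.

Send the two merged modes through a Mach–Zehnder interferometer with $\ell$ encoding phases on one arm. Its transmissivity is $\cos^2(\ell x/2)$. The remaining $L-3\ell$ encoding phases act just before detection and have no effect. All routing is absorbed into the $U_l$, and the other input modes are ignored.

First disregard loss. For an integer $b_0$, let $\tau(a)$ be the probability that the selector contains one photon, $X_1$ contains $\sigma_1-1-a$ photons, and $X_2$ contains $\sigma_2-b_0$ photons. It does not depend on $x$ or on the $y_j$.

On this event, conservation of photon number shows that the interferometer has input $|a,b_0\rangle$, independently of the selector photon. By Lemma 8 and the pigeonhole principle, we can choose $a_0,b_0\ge0$ with
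$$a_0+1\ge\frac{\sigma_1}{60},\qquad b_0\ge\frac{\sigma_2}{60},\qquad\tau(a_0)\ge\frac{60^{-2(t+1)}}{e(S+1)^3}.$$
In particular, $1/\tau(a_0)$ is moderate. Put $M=a_0+b_0\le S$.

Let $\mathcal G$ consist of $0$ and those $1\le k\le D$ for which
$$|G_k(a_0,b_0)|\ge\frac{e^{-2t}}{4(M+1)^2}Z_k(M).$$
If $D\ge1$, then $S\ge1000$, $a_0\ge S/240$ and $D\le M/4$. In that case Step 1 gives $D^2\le Mt$ when $I_2$ is empty, and $D^2\le a_0b_0$ otherwise. By Lemma 9(ii) and (iii), $\mathcal G$ satisfies the hypothesis of Lemma 11.

*Step 3: the weights.* For each $k\in\mathcal G$ and each selector mode $j$, we construct an observable $O_{k,j}$ of moderate norm with
$$\mathbb E\,O_{k,j}=y_j(x)P_k(\cos\ell x)\tag{B5}$$
in the presence of loss. It will not depend on the functions $y_j$.

We undo loss by the inverse Bernoulli transformation [18]. If $r'$ of $r$ photons survive, then
$$\mathbb E\big[\eta^{-i}(r')_i\,u^{r'-i}\big]=(r)_i(\gamma+\eta u)^{r-i}.\tag{B6}$$
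Here $0^0=1$, and a term with a vanishing falling factorial is zero. Losses in different modes are independent. We may therefore multiply unbiased estimators on disjoint sets of modes. We use four.

(a) *Selector.* Let $r'$ be its total count and $r'_j$ the count in mode $j$. The weight $\eta^{-1}r'_j(-\gamma/\eta)^{r'-1}$ estimates the indicator that, before loss, there was exactly one photon and it was in mode $j$. Its absolute value is at most $2S$.

(b) *Modes $X_2$.* Put $i=\sigma_2-b_0$. The weight $\binom{r'}i\eta^{-i}(-\gamma/\eta)^{r'-i}$ of the total count estimates the indicator that there were $i$ photons. It is bounded by $((1+\gamma)/\eta)^{\sigma_2}\le e^{3\gamma\sigma_2}\le e^{6t}$. If $|I_2|\le1$, then $X_2$ is empty and this factor is omitted.

For $k=0$, multiply (a) and (b) and divide by $\sum_a\tau(a)\ge\tau(a_0)$. This proves (B5) in that case. For $k\ge1$, take $\rho$ and $\phi$ from Lemma 10 and include two more factors.

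(c) *Modes $X_1$.* The weight $(1+(e^{i\phi}-1)/\eta)^{r'}$ of the total count estimates $e^{i\phi r}$. We have
$$\big|1+(e^{i\phi}-1)/\eta\big|^2=1+\gamma\eta^{-2}|e^{i\phi}-1|^2.$$
The weight is therefore bounded by $e^{2\gamma\phi^2S}$. Since $\phi=O(k/S)$, this is moderate by (B4).

(d) *Interferometer.* Put $u=1-(1-\rho)/\eta$. Since $1-\rho\le1-\rho^2\le1/2$, we have $0\le u<1$. On the detected counts $a',b'$, use the weight
$$\frac{\eta^{-k}G_k(a',b')\,u^{a'+b'-k}}{Z_k(M)\,\rho^{M-k}}.\tag{B7}$$
By (B6), it estimates $G_k(\tilde a,\tilde b)\rho^{\tilde a+\tilde b-M}/Z_k(M)$, where $\tilde a,\tilde b$ are the output counts before loss.

To bound (B7), use
$$\sum_{i\ge0}Z_k(k+i)^2z^{2i}=\frac{(2k+1)!}{(1-z^2)^{2k+2}}.\tag{B8}$$
At $z=\rho$, the normalized terms form a negative binomial distribution with mean $(2k+2)\rho^2/(1-\rho^2)\le2(M+1)$. By Markov's inequality, its largest mass is at least $1/(8(M+1))$. By (B3), that mass occurs at $i=M-k$. This bounds the denominator of (B7) from below.

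Bound the numerator by (B1) and by (B8) at $z=u$. Since $1-\rho=\eta(1-u)$, the square of (B7) is at most
$$8(M+1)\Big(\frac{1+\rho}{1+u}\Big)^{2k+2}\le8(M+1)\,e^{(4k+4)\gamma(1-\rho)}.$$
We have $1-\rho\le(2k+1)/M=O(k/S)$, so this is moderate by (B4).

By Lemma 9(i), the product of the four weights has expectation
$$y_j(x)\,P_k(\cos\ell x)\,e^{i\phi(\sigma_1-1)}W(\phi).$$
Lemma 10 and the definition of $\mathcal G$ show that $1/|W(\phi)|$ is moderate. Divide by $e^{i\phi(\sigma_1-1)}W(\phi)$ and take the real part. This proves (B5).

*Step 4: the target polynomial.* Decompose $p$ by Lemma 11.

For a fixed network, take the $8\ell$ selector probabilities
$$\frac{1\pm\cos rx}{8\ell},\qquad\frac{1\pm\sin rx}{8\ell}\qquad(1\le r\le2\ell).$$
Each $p_k$ is a linear combination of these with moderate coefficients. The corresponding combination of the $O_{k,j}$ has output $p$ and moderate norm. The network uses at most $q+8\ell+1\le q+3L$ modes.

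For a fixed observable, let $\Lambda=O(N^5)$ be the bound in Lemma 11, which does not depend on $p$. Take
$$y_{k,\pm}=\frac{1\pm p_k/\Lambda}{2|\mathcal G|},\qquad O=|\mathcal G|\,\Lambda\sum_{k\in\mathcal G}\big(O_{k,(k,+)}-O_{k,(k,-)}\big).$$
Then $O$ is independent of $p$, has moderate norm, and gives output $p$. The network uses at most $q+2D+3\le q+\nu_t+3$ modes. ∎

## Appendix C: Proof of Theorem 3

The upper bound uses Jackson's inequality.

**Proposition 12** ([19]). *For $f\in W^K$ in $d$ variables and $N\ge1$, there is a real trigonometric polynomial $p$ of degree at most $N$ in each variable with $\|f-p\|_\infty\le J_{K,d}N^{-K}$.*

For the lower bound, we show that a small sampling error allows the weights to be truncated.

**Lemma 13.** *Let $t=\lceil\ln T\rceil$, and let the input and $\nu$ be as in any case of Theorem 1. Put $\omega=\lceil128L\nu\rceil$ and $f(x)=\omega^{-K}\cos\omega x\in W^K$. If $T\ge84\,\omega^K$, then every network and observable has $\mathrm{err}_T(f)\ge\omega^{-K}/4$.*

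*Proof.* Let $\epsilon=\mathrm{err}_T(f)$. We may assume $\epsilon\le1$. Then $\mathbb E\,Y_x^2\le T+4\le5T$ for every $x$.

Replace by zero all weights of absolute value greater than $5T^2$, and call the new output $h_0$. Then
$$|h(x)-h_0(x)|\le\frac{\mathbb E\,Y_x^2}{5T^2}\le\frac1T.$$
Theorem 1 gives $|\hat h_0(\omega)|\le20T^2e^{-3t}\le20/T$. Therefore
$$\frac{\omega^{-K}}2=\hat f(\omega)\le\epsilon+\frac{21}T\le\epsilon+\frac{\omega^{-K}}4.\qquad∎$$

*Proof of Theorem 3.* By (2), $L\nu_t\le3tLs_1\le3t\,T^{1/A_K}$. Also $T\ge3^{A_K}$. Taking $A_K$ large thus ensures
$$T\ge84\,(129L\nu_t)^{4K}.\tag{C1}$$
Lemma 13 proves the lower bound.

For the upper bound, let $C\ge1$ be the constant of Theorem 2 and put $r=\lfloor t/(16C)\rfloor$. For large $A_K$,
$$r\ge t/(32C)\ge1,\qquad(Ls_1)^Ce^{Cr}\le T^{1/4}.$$
Apply Theorem 2 with $r$ in place of $t$. By (2), its degree $N$ is at least an absolute constant times $L\nu_t$, and the stated mode numbers suffice.

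Proposition 12 gives $p\in\mathcal P_N$ with $\|f-p\|_\infty\le J_{K,1}N^{-K}$. Realize $p/(1+J_{K,1})$ by Theorem 2 and multiply the weights by $1+J_{K,1}$. Then
$$\mathrm{err}_T(f)\le J_{K,1}N^{-K}+(1+J_{K,1})\,T^{-1/4}.$$
By (C1), this is at most $C_K(L\nu_t)^{-K}$. ∎

## Appendix D: Proof of Theorem 4

For the lower bounds, take a target depending only on $x_1$. Fix the other coordinates and absorb their phase shifters into the $U_l$. Lemma 13 applies for large $A_{K,d}$, because $\nu\le n$. Cases (c) and (b) of Theorem 1 give the two bounds.

For the upper bounds, put $\kappa=\lfloor n/(2d)\rfloor$. Use $d$ disjoint sets of modes, one for each coordinate, and leave any remaining photons idle.

In the first case, give each set the input $|\kappa,\kappa\rangle$. In the second, give it $2\kappa$ distinguishable photons in one mode, which have the same counting statistics as $|2\kappa,0\rangle$. For every $r\ge1$, formula (1) gives, respectively,
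$$\nu_r\ge\min\{\kappa,\sqrt{\kappa r/\gamma}\},\qquad\nu_r\ge\min\{\kappa,\sqrt{\kappa r}\}.$$

Run the fixed network of Theorem 2, with parameter $r$, on each set. Suitable weights on set $i$ give $\cos\omega x_i$ or $\sin\omega x_i$ for any $0\le\omega\le N$, where $10^{-4}L\nu_r\le N\le nL$. The sets are independent, so products of weights give products of these functions.

Consequently, every real trigonometric polynomial $p$ of degree at most $N$ in each variable is an exact output with
$$\|O\|\le(nL)^{C_d}e^{C_dr}\|p\|_\infty.$$
Take $r=\lfloor(\ln T)/(8C_d)\rfloor$ and choose $A_{K,d}$ large. Then $r\asymp\log T$ and $\|O\|\le T^{1/4}\|p\|_\infty$. Proposition 12 gives a total error $O(N^{-K}+T^{-1/4})=O(N^{-K})$, which proves both upper bounds. ∎
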